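\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\CE}{C_{\mathcal E}}
\title{When Shared Randomness Is as Good as Common Randomness for Broadcast Channel Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the synthesis of a finite-alphabet broadcast channel from a common message when arbitrary, possibly overlapping, subsets of the terminals share independent keys. For every such pattern and every vector of key rates, we give a single-letter condition that is necessary and sufficient for the keys to reach the communication rate possible with the same total amount of common randomness. The single-letter expression can be evaluated to any accuracy with alphabets of explicit size. When the keys are unlimited, the input terminal holds all of them and every output terminal holds at least one, the reverse Shannon rate $I(X;Y)$ is achievable exactly when it is at least a network version of Wyner's common information. We also find the minimum communication rate with one unlimited key per output terminal, closing a gap left by Managoli and Prabhakaran. When the pattern is part of the input, comparing the minimum rate with an integer is undecidable.
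\end{abstract}

\section{Introduction}
\subsection{Motivation and Related Works}
A channel $q_{Y|X}$ with i.i.d.\ input is synthesised when an input terminal sends a message from which other terminals produce outputs that are close in total variation to those of the channel. With unlimited common randomness, the reverse Shannon theorem says that the rate $I(X;Y)$ suffices \cite{bennett}. Cuff \cite{cuff} found the trade-off between communication and common randomness, including for broadcast channels.

Randomness known to every terminal is a strong resource. Managoli and Prabhakaran \cite{mp} asked what can be done when only subsets of the terminals share randomness. They treated two output terminals, each sharing one key with the input terminal, and gave an inner bound on the rate region and a lower bound on the communication rate. Kurri, Prabhakaran and Sarwate \cite{kps} had studied the problem without an input. When the sender holds all the keys, they found the minimum rate for individual keys and for identical outputs, but only upper bounds for general overlapping keys. When the sender holds no key, they found the whole region. Cao et al.\ \cite{cao} solved a version with private messages and unlimited individual keys.

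This paper determines when shared randomness can replace common randomness at no cost. Theorem~\ref{th:main} gives a single-letter answer for any number of terminals, any pattern of independent keys, any finite-alphabet target and any key rates. In particular, it identifies all key rates at which the reverse Shannon rate is achievable. Theorem~\ref{th:unl} reduces the criterion to one finite-dimensional minimisation when the keys are unlimited, the input terminal holds all of them, and each output terminal holds at least one.

The difficulty is in the converse. A code that matches Cuff's trade-off leaves the keys with only $o(n)$ bits of dependence given the message. If the keys are used as auxiliary variables, all of this dependence appears in a single letter, where it is not small. Conditioning on past outputs, as in \cite{mp,kps}, creates new dependence when an output terminal holds two keys. We instead build an array of copies of the keys in which every choice of one copy per key has the original law. The array becomes the common auxiliary variable. The indices into it, which are exactly independent, take the place of the keys.

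The copying step is due to Zhang and Yeung \cite{zy}. The use of an array of copies as a model with independent sources follows Navascu\'es and Wolfe \cite{nw}, and related configurations are used in parallel repetition \cite{ccl,hhr}. What we add is simultaneous control of all the conditional entropies that a rate region needs.

We do not determine the rate region away from Cuff's trade-off, where we only bound the loss from both sides. For unlimited individual keys we do find the minimum rate (Theorem~\ref{th:ind}). For general patterns there is an obstruction: no algorithm can compare the minimum rate with an integer (Theorem~\ref{th:und}).

\subsection{Notation}
\begin{itemize}
\item All random variables have finite alphabets, and logarithms are to base 2.
\item $[m]=\{1,\ldots,m\}$. For a set $A$ of indices, $V_A=(V_e)_{e\in A}$ and $R_A=\sum_{e\in A}R_e$.
\item The $i$th letter of a sequence $S^n$ is $S(i)$.
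\item $\TC(V_A|U)=\sum_{e\in A}H(V_e|U)-H(V_A|U)$ is the conditional total correlation. It does not increase when the $V_e$ pass through separate channels, which may depend on $U$.
\end{itemize}

\section{Problem Statement}
There is an input terminal $P_0$ and there are output terminals $P_1,\ldots,P_t$. The target is $q=q_Xq_{Y|X}$, where $Y=(Y_1,\ldots,Y_t)$. We write $S=(X,Y)$ and $d=|\mathcal X||\mathcal Y|$.

There are $h\ge1$ keys $\Theta=(\Theta_1,\ldots,\Theta_h)$, with $\Theta_e$ uniform on $[2^{nR_e}]$; we ignore rounding. The keys and the i.i.d.\ input $X^n$ are mutually independent. A \emph{pattern} $\mathcal E=(E_0,\ldots,E_t)$ is a list of subsets of $[h]$, and $P_j$ holds $\Theta_{E_j}$. A code consists of an encoder $p(m|x^n,\theta_{E_0})$ for a common message $M\in[2^{nR}]$ and decoders $p(y_j^n|m,\theta_{E_j})$.

Let $\bR=(R_1,\ldots,R_h)$. The tuple $(R,\bR)$ is \emph{achievable} if some sequence of codes has $\|p_{S^n}-q^n\|_{\mathrm{TV}}\to0$. Let $\mathcal R$ be the closure of the set of achievable tuples, and put
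\[
R^*(\bR)=\min\{R:(R,\bR)\in\mathcal R\},\qquad \Ropt=\inf_{\bR}R^*(\bR).
\]
We call a pattern \emph{omniscient} if $E_0=[h]$ and every $E_j$ is nonempty. The omniscient pattern with $h=t$ and $E_j=\{j\}$ for $j\ge1$ has \emph{individual keys}. For $t=2$ it is the model of \cite{mp}.

The benchmark is a single key of rate $r$ held by everyone. By \cite[Section III-A]{cuff}, the minimum communication rate is then
\[
\Rcr(r)=\min_W\max\{I(W;X),\ I(W;S)-r\},
\]
where $X,Y_1,\ldots,Y_t$ are conditionally independent given $W$. This is at least $I(X;Y)$, with equality for large $r$. Giving every key to everyone shows that $R^*(\bR)\ge\Rcr(R_{[h]})$.

\section{Results}
\subsection{Inner Bound}
We use auxiliary variables $U$ and $V=(V_1,\ldots,V_h)$, with joint laws of the form
\begin{equation}\label{eq:form}
p(u,v)\,p(x|u,v_{E_0})\prod_{j=1}^tp(y_j|u,v_{E_j}).
\end{equation}

\begin{theorem}\label{th:in}
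Take a law \eqref{eq:form} with $S\sim q$ and $p(v|u)=p(v_{E_0}|u)\prod_{e\notin E_0}p(v_e|u)$. A nonnegative tuple $(R,\bR)$ is in $\mathcal R$ if
\begin{align*}
R&\ge I(U,V;X)+\TC(V|U),\\
R+R_A&\ge I(U,V_A;S)+\TC(V_A|U)\quad\text{for all }A\subseteq[h].
\end{align*}
\end{theorem}

The empty set is included among the sets $A$. Let $\mathcal D$ be the set of laws \eqref{eq:form} with $S\sim q$ in which $V_1,\ldots,V_h$ are conditionally independent given $U$. Define
\begin{equation}\label{eq:F}
F(\bR)=\inf_{p\in\mathcal D}\max\Big\{I(U,V;X),\ \max_{A\subseteq[h]}\big[I(U,V_A;S)-R_A\big]\Big\}.
\end{equation}
Theorem~\ref{th:in} gives $R^*\le F$, and the choice $U=S$ gives $F\le\log d$. Constraints indexed by sets of keys also appear in \cite[Theorem 13]{kps}, where the message is exactly independent of the keys.

A \emph{$k$-model} is a law \eqref{eq:form} in which $V$ is uniform on $[k]^h$ and independent of $U$, and $|\mathcal U|\le d+2^h+1$. The $k$-models form a compact set. Let $F_k(\bR)$ be the minimum in \eqref{eq:F} over $k$-models with $S\sim q$.

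\subsection{Lower Bound}
\begin{theorem}\label{th:conv}
Let a sequence of codes achieve $(R,\bR)$, and let $L=\liminf\frac1nI(M;\Theta)$. For every $k\ge1$ there is a $k$-model with $S\sim q$ such that
\begin{align}
R-L&\ge I(U,V;X),\label{eq:c1}\\
R-L+R_{[h]}&\ge I(U,V;S),\label{eq:c2}\\
R+R_A&\ge I(U,V_A;S)-2^hk^{h-1}L-\frac{2hd}{k}\quad\text{for all }A\subseteq[h].\label{eq:c3}
\end{align}
\end{theorem}

\subsection{Shared Versus Common Randomness}
The following is our main result. Put $\gamma=4^h+2hd$.

\begin{theorem}\label{th:main}
For every pattern, every target and every $\bR$,
\[
R^*(\bR)=\Rcr(R_{[h]})\quad\text{if and only if}\quad F(\bR)=\Rcr(R_{[h]}).
\]
More precisely:
\begin{enumerate}
\item[(a)] The true loss $G=R^*(\bR)-\Rcr(R_{[h]})$ satisfies
\[
G\le F(\bR)-\Rcr(R_{[h]})\le\gamma\,G^{1/h}.
\]
\item[(b)] $F(\bR)\le F_k(\bR)\le F(\bR)+2hd/k$ for every $k\ge1$.
\item[(c)] The closure of the set of tuples achievable with $I(M;\Theta)=o(n)$ is $\{(R,\bR):R\ge F(\bR)\}$.
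\end{enumerate}
\end{theorem}

Since $I(X;Y)\le\Rcr\le R^*$, it follows that $(I(X;Y),\bR)\in\mathcal R$ if and only if $F(\bR)=I(X;Y)$. In the model of \cite{mp}, the inequalities defining $F$ imply those of \cite[Theorem 1]{mp}. The closure of that inner bound therefore contains every point at which $\mathcal R$ meets Cuff's trade-off.

\subsection{Minimum Communication Rate}
Let $\mathcal L$ be the set of laws that the output terminals can produce without a message, namely those of the form
\[
\sum_v\prod_ep(v_e)\prod_jp(y_j|v_{E_j}).
\]
This expression is linear in each $p(v_e)$. Carath\'eodory's theorem, applied to one key at a time, lets us take $|\mathcal V_e|\le|\mathcal Y|$, so $\mathcal L$ is compact (cf.\ \cite{rgw}). Define
\[
\CE(Y)=\min\{I(U;Y):\ p_{Y|U=u}\in\mathcal L\text{ for all }u\},
\]
where $|\mathcal U|\le|\mathcal Y|+1$ suffices. For two individual keys, this is Wyner's common information \cite{wyner}. Also let
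\[
\kappa=1-\max_{w}\min_{j\in[t]}\sum_{e\in E_j}w_e,
\]
where $w$ ranges over probability vectors on $[h]$.

\begin{theorem}\label{th:unl}
For an omniscient pattern, $\Ropt=I(X;Y)$ if and only if $\CE(Y)\le I(X;Y)$. With $\Delta=\max\{\CE(Y)-I(X;Y),0\}$,
\[
(\Delta/\gamma)^h\le\Ropt-I(X;Y)\le\kappa\Delta.
\]
\end{theorem}

Thus the input enters the criterion only through the number $I(X;Y)$.

\begin{theorem}\label{th:und}
No algorithm, given an omniscient pattern, a rational target and an integer $b$, decides whether $\Ropt\le b$. This holds even for targets with no input.
\end{theorem}

The number of terminals in Theorem~\ref{th:und} is unbounded, and the statement concerns exact comparison rather than approximation. See Section~\ref{sec:proofs} for the proofs of Theorems~\ref{th:in}--\ref{th:unl} and the Appendix for that of Theorem~\ref{th:und}.

\section{Special Cases and Examples}
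\subsection{Special Cases}
Every code satisfies
\begin{equation}\label{eq:basic}
\TC(\Theta|M)\le I(M;\Theta),\qquad I(M,\Theta;X^n)\le H(M|\Theta)\le nR-I(M;\Theta),
\end{equation}
because the keys and the input are independent. For an achieving sequence, continuity of entropy gives $H(S^n)=nH(S)+o(n)$, and likewise for any subset of the components of $S$.

\subsubsection{Individual Keys}
\begin{theorem}\label{th:ind}
With individual keys,
\[
\Ropt=\min_{p_{U|Y}}\max\{I(U;Y),\ I(X;Y)+\TC(Y|U)\},
\]
where $|\mathcal U|\le|\mathcal Y|+2$.
\end{theorem}
\begin{IEEEproof}
For achievability, use Theorem~\ref{th:in} with $V_j=Y_j$ and the Markov chain $U-Y-X$. Conversely, \eqref{eq:basic} and data processing give
\[
nR\ge\TC(Y_1^n,\ldots,Y_t^n|M)+I(X^n;Y^n),\qquad nR\ge I(M;Y^n).
\]
Let $T$ be independent and uniform on $[n]$, and put $U=(M,Y^{T-1},T)$. Then $H(Y^n|M)=nH(Y(T)|U)$ and $H(Y_j^n|M)\ge nH(Y_j(T)|U)$. Hence, up to $o(1)$, the rate $R$ is at least both $I(X;Y)+\TC(Y(T)|U)$ and $I(U;Y(T))$. Reduce $\mathcal U$ by Carath\'eodory's theorem and pass to a convergent subsequence.
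\end{IEEEproof}

This is a direct extension of the formula in \cite{kps}, which has no input. For $t=2$ it shows that the lower bound of \cite[Theorem 2]{mp} is always tight. One can also see this by choosing the two private auxiliaries in \cite[Corollary 1]{mp} to be the outputs.

Theorem~\ref{th:ind} shows that the exponent in Theorem~\ref{th:unl} is sharp for $h=2$. Let $Y$ be a doubly symmetric binary source with crossover probability in $(0,1/2)$. Let $U_0$ be Wyner's optimal variable \cite{wyner}, whose conditional laws have full support, and put $C=I(U_0;Y)$. Let $X$ be an erased version of $Y$ with $I(X;Y)=C-\Delta$. Obtain $U$ by replacing $U_0$ with an independent copy with probability $\Delta/C$. Then $I(U;Y)\le C-\Delta$ by convexity, and
\[
I(Y_1;Y_2|U=u)\le D(p_{Y|U=u}\|p_{Y|U_0=u})=O(\Delta^2).
\]
So $\Ropt-I(X;Y)=O(\Delta^2)$ as $\Delta\to0$.

\subsubsection{Identical Outputs}
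The next result extends \cite[Theorem 5]{mp}, in which $\kappa=1/2$. The case without an input is in \cite{kps}.

\begin{theorem}
If the pattern is omniscient, $t\ge2$ and $Y_1=\cdots=Y_t$, then $\Ropt=I(X;Y)+\kappa H(Y|X)$.
\end{theorem}
\begin{IEEEproof}
Achievability follows from Theorem~\ref{th:unl} and $\CE(Y)\le H(Y)$. For the converse, the minimax theorem gives a probability vector $\lambda$ on $[t]$ with $\sum_{j:e\in E_j}\lambda_j\le1-\kappa$ for every $e$. Put $N=(M,Y_1^n)$. Independence of the keys gives
\[
\sum_j\lambda_jI(N;\Theta_{E_j})\le\sum_j\lambda_j\sum_{e\in E_j}I(N;\Theta_e|\Theta_{[e-1]})\le(1-\kappa)I(N;\Theta).
\]
Given $(M,\Theta_{E_j})$, the output $Y_j^n$ is independent of the other outputs, yet all outputs agree with probability tending to one. By Fano's inequality, $I(N;\Theta_{E_j})\ge H(N)-nR-o(n)$. Also, $H(N|\Theta)\ge I(N;X^n|\Theta)\ge nI(X;Y)-o(n)$. Therefore
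\[
nR\ge\kappa H(N)+(1-\kappa)nI(X;Y)-o(n),
\]
and $H(N)\ge nH(Y)-o(n)$.
\end{IEEEproof}

\subsection{An Example: The Random Switch}
Let $t\ge2$. The channel delivers $X$ to a uniformly chosen terminal $J$ and the erasure symbol $\perp$ to all others. Here $I(X;Y)=H(X)$, and this rate is always achievable with common randomness.

With individual keys, $\mathcal L$ consists of product laws, and a product law with exactly one unerased output has constant $J$. So $\CE(Y)=\log t$, and $\Ropt=H(X)$ if and only if $H(X)\ge\log t$.

Now give each pair of output terminals its own key, also held by $P_0$. We claim that
\[
\Ropt=H(X)\quad\text{if and only if}\quad H(X)\ge\log(t/2).
\]
Taking $U$ to be a uniformly random pair containing $J$ gives $\CE(Y)\le\log(t/2)$. For the reverse inequality, it suffices to show that a law in $\mathcal L$ with exactly one unerased output allows at most two values of $J$. The argument extends the one for three parties in \cite{wsf}.

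Absorb private randomness into the keys, and call a terminal active when its output is not erased. Suppose that $i$ is sometimes active and $j\ne i$. Fix values of the keys of $i$ that activate it, and let $a_{ij}$ be the value of the key it shares with $j$. Terminal $j$ is inactive whenever that key equals $a_{ij}$, since the other keys of $j$ can be changed without affecting $i$. If three or more terminals are sometimes active, arrange all such terminals in a directed cycle and set the key of each arc $(i,j)$ to $a_{ij}$. These keys are distinct, and no terminal is then active, a contradiction. Theorem~\ref{th:unl} now proves the claim.

\subsection{An Example: The Erasure Broadcast Channel}
In \cite[Appendix C]{mp}, a uniform bit is erased for both outputs with probability $p$, and then for each output independently. Take the two individual erasure probabilities equal to $\epsilon\in(0,1)$. The best lower bound evaluated there is $I(X;Y)$, which is tight for $p=0$. We show that, with individual keys, it is not tight for any $p\in(0,1)$.

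Let $\pi$ be the law of the erasure pattern, and let $\pi(y)$ be the probability of the pattern of $y$. Since $H(Y)=H(\pi)+I(X;Y)$, an optimal $U$ satisfies
\[
\CE(Y)-I(X;Y)=\sum_up(u)\sum_yp(y|u)\log\frac{p(y|u)}{\pi(y)}.
\]
Each $p(\cdot|u)$ is a product law supported on $\{x,\perp\}^2$ for some bit $x$, or on $\{0,1,\perp\}\times\{\perp\}$, or on its transpose. In the first case, the inner sum is the divergence of a product law from the non-product law $\pi$, so it is positive. In the other cases, the weights $\pi(y)$ on that set sum to $1-(1-p)(1-\epsilon)^2<1$, so the inner sum is again positive. Theorem~\ref{th:unl} gives $\Ropt>I(X;Y)$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of the Inner Bound}
We use a likelihood encoder, as in \cite{cuff}, with a second-moment covering argument. By closure, we may assume that every inequality of Theorem~\ref{th:in} holds with slack at least $2\delta>0$. In this subsection, lower-case variables denote length-$n$ sequences, and $p,q$ denote product laws.

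Draw codewords $u(m)$ independently from $p(u)$. Given these, draw $v_e(m,\theta_e)$ independently from $p(v_e|u(m))$. Put
\[
w_A(u,v_A,s)=\frac{p(v_A,s|u)}{\prod_{e\in A}p(v_e|u)},\qquad w=w_{[h]},
\]
and define the nonnegative measure
\[
Q(m,\theta,s)=2^{-n(R+R_{[h]})}\,w(u(m),v(m,\theta),s).
\]
Under the codebook law, $w$ has mean $q(s)$, and its conditional mean given $(u,v_A)$ is $w_A$.

Let $\tilde w=w$ if $w_A\le2^{n(R+R_A-\delta)}q(s)$ for all $A$, and let $\tilde w=0$ otherwise. The quantity $\sum_s\mathbb E[w-\tilde w]$ is the probability under $p$ that one of these tests fails. It tends to zero by the law of large numbers, since
\[
\frac1n\mathbb E_p\log\frac{w_A}{q}=I(U,V_A;S)+\TC(V_A|U).
\]

Fix $s$ and consider the average of $\tilde w$ over all $(m,\theta)$. Terms with different $m$ are independent. Two terms with the same $m$, whose keys agree exactly on $A$, are conditionally independent given $(u,v_A)$. Their product has mean at most
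\[
\mathbb E[\tilde w\,w_A]\le2^{n(R+R_A-\delta)}q(s)^2.
\]
Such pairs form at most a fraction $2^{-n(R+R_A)}$ of all pairs. The variance of the average is thus at most $2^{h-n\delta}q(s)^2$. Summing the standard deviations over $s$ gives $\mathbb E\|Q_S-q\|_1\to0$.

For fixed $\theta$, the quantity $2^{nR_{[h]}}Q(\theta,x)$ is an average of $2^{nR}$ independent copies of $p(v,x|u)/\prod_ep(v_e|u)$. The same argument, with the first inequality of the theorem, gives $\mathbb E\|Q_{\Theta X}-p_\Theta q_X\|_1\to0$. Fix codebooks for which both distances vanish.

The encoder draws $m$ from $Q(m|\theta,x)$, and sends a fixed message if all weights are zero. The weights are proportional to $p(v_{E_0},x|u)/\prod_{e\in E_0}p(v_e|u)$, so they depend only on keys that the encoder holds. Decoder $j$ applies $p(y_j|u,v_{E_j})$ to its codewords. The resulting law and $Q$ have the same conditional law given $(\theta,x)$. Their $\ell_1$ distance is therefore $\|Q_{\Theta X}-p_\Theta q_X\|_1$, which tends to zero. This proves Theorem~\ref{th:in}.

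If $\TC(V|U)=0$, then $Q(m,\theta)$ is uniform. By continuity of entropy, these codes then have $I(M;\Theta)=o(n)$.

\subsection{Proof of the Lower Bound}
For an array $\Xi=(\Theta_e^i:e\in[h],\,i\in[k])$ and $v\in[k]^h$, let $\Theta^v=(\Theta_1^{v_1},\ldots,\Theta_h^{v_h})$. Let $\Xi^{-v}$ denote the remaining entries. We call the entries with a given $e$ a column, and those with a given $i$ a row.

\begin{lemma}\label{lm:array}
For any $\Theta=(\Theta_1,\ldots,\Theta_h)$ and $k\ge1$, there is a random array $\Xi$ such that, for every $v\in[k]^h$, the tuple $\Theta^v$ has the law of $\Theta$ and
\[
I(\Theta^v;\Xi^{-v})\le2^hk^{h-1}\,\TC(\Theta).
\]
\end{lemma}
\begin{IEEEproof}
Start with $\Theta$ and perform the following step for $e=1,\ldots,h$. Let $B$ be the list of all current variables other than $\Theta_e$, including the copies made earlier. Replace $\Theta_e$ by $2k$ copies, drawn conditionally independently from its conditional law given $B$.

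Each copy has the same joint law with $B$ as $\Theta_e$ had. By induction, every choice of one entry per column has the law of $\Theta$. The law also stays invariant under permutations within each column. The step changes the total correlation of all the entries from
\[
\TC(B)+I(\Theta_e;B)\quad\text{to}\quad\TC(B)+2k\,I(\Theta_e;B),
\]
which multiplies it by at most $2k$.

Let $\Xi_1,\ldots,\Xi_{2k}$ be the rows of the final array. Grouping entries into rows cannot increase total correlation, so
\[
\sum_{i=1}^{2k}I(\Xi_i;\Xi_1,\ldots,\Xi_{i-1})\le(2k)^h\,\TC(\Theta).
\]
The rows are exchangeable, so the summands are nondecreasing in $i$. The $k$th summand is therefore at most $(2k)^h\TC(\Theta)/k$. Keep only the first $k$ rows. This proves the bound for $v=(k,\ldots,k)$, and symmetry within the columns gives it for every $v$.
\end{IEEEproof}

\begin{lemma}\label{lm:single}
Let $(M,\Theta,S^n)$ be any random variables with
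\begin{equation}\label{eq:kernel}
p(s^n|m,\theta)=p(x^n|m,\theta_{E_0})\prod_jp(y_j^n|m,\theta_{E_j}),
\end{equation}
and put $\tau=\TC(\Theta|M)$. For every $k\ge1$ there is a $k$-model $(U,V,\tilde S)$ in which the law of $\tilde S$ is the average of the laws of $S(1),\ldots,S(n)$, and
\begin{align}
nH(\tilde X|U,V)&\ge H(X^n|M,\Theta),\label{eq:s1}\\
nH(\tilde S|U,V)&\ge H(S^n|M,\Theta),\label{eq:s2}\\
nH(\tilde S|U,V_A)&\ge H(S^n|M,\Theta_A)-2^hk^{h-1}\tau-\frac{2nhd}{k}\quad\text{for all }A\subseteq[h].\label{eq:s3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given $M=m$, draw the array $\Xi$ of Lemma~\ref{lm:array} for the law $p_{\Theta|M=m}$. Let $V$ and $T$ be uniform on $[k]^h$ and $[n]$, independent of each other and of $(M,\Xi)$. Draw $S^n$ from \eqref{eq:kernel} with arguments $(M,\Theta^V)$. For every value of $V$, the triple $(M,\Theta^V,S^n)$ has the original law. Set
\[
U=(M,\Xi,T),\qquad \tilde S=S(T).
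\]
Then $V$ is independent of $U$. The law has the form \eqref{eq:form}, because $(U,V_{E_j})$ determines the selected copies of the keys in $E_j$. Also,
\[
nH(\tilde X|U,V)=\sum_iH(X(i)|M,\Theta)\ge H(X^n|M,\Theta).
\]
This is \eqref{eq:s1}, and \eqref{eq:s2} follows in the same way.

For \eqref{eq:s3}, fix $A$ and let $O=(M,V,\Theta^V_A,\Xi^{-V})$. Thus $O$ reveals the whole array except the selected entries in the columns outside $A$. Since $S^n$ depends on the array only through $\Theta^V$, Lemma~\ref{lm:array} gives
\begin{align}
H(S^n|M,\Theta_A)-H(S^n|O)&=I(S^n;\Xi^{-V}|M,V,\Theta^V_A)\nonumber\\
&\le I(\Theta^V;\Xi^{-V}|M,V)\le2^hk^{h-1}\tau.\label{eq:hide}
\end{align}

We next show that $O$ predicts each letter almost as well as $(M,\Xi,V_A)$ does. Let $p_i(s|m,\theta)$ be the law of the $i$th letter under \eqref{eq:kernel}, and put
\[
a_i(s)=\Pr[S(i)=s\,|\,M,\Xi,V_A]=k^{-|A^c|}\sum_{v:\,v_A=V_A}p_i(s|M,\Theta^v).
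\]
Let $b_i(s)$ be the same sum, with the same normalisation, restricted to those $v$ with $v_e\ne V_e$ for every $e\notin A$. Then $b_i$ is a function of $O$. At most a fraction $h/k$ of the terms are omitted, so $b_i\le a_i\le b_i+h/k$. Hence
\[
c_i(s)=\frac{b_i(s)+h/k}{1+hd/k}
\]
is determined by $O$, sums to at most one, and is at least $a_i(s)/(1+hd/k)$. By Gibbs' inequality,
\[
H(S(i)|O)\le\mathbb E[-\log c_i(S(i))]\le H(S(i)|M,\Xi,V_A)+\log(1+hd/k).
\]
Sum over $i$, use $H(S^n|O)\le\sum_iH(S(i)|O)$ and $\log(1+x)\le2x$, and combine with \eqref{eq:hide}. This gives \eqref{eq:s3}.

Finally, the law of $\tilde S$, the entropy $H(\tilde X|U,V)$ and the $2^h$ entropies $H(\tilde S|U,V_A)$ are $d+2^h$ linear functions of $p(u)$. By Carath\'eodory's theorem, we can preserve them while reweighting $U$ onto $d+2^h+1$ of its values. This preserves the form \eqref{eq:form} and the independence of $V$.
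\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Every code satisfies \eqref{eq:kernel}, since $p(x^n|m,\theta)$ is proportional to $q_X^n(x^n)p(m|x^n,\theta_{E_0})$. Pass to a subsequence along which $\frac1nI(M;\Theta)\to L$. By \eqref{eq:basic}, $\tau\le nL+o(n)$ and
\begin{align*}
I(M,\Theta;X^n)&\le n(R-L)+o(n),\\
I(M,\Theta;S^n)&\le H(M|\Theta)+H(\Theta)\le n(R-L+R_{[h]})+o(n),\\
I(M,\Theta_A;S^n)&\le n(R+R_A).
\end{align*}
Apply Lemma~\ref{lm:single} with $k$ fixed. The law of $\tilde S$ tends to $q$, and $H(S^n)=nH(\tilde S)+o(n)$. Thus \eqref{eq:s1}--\eqref{eq:s3} give \eqref{eq:c1}--\eqref{eq:c3} up to $o(1)$. By compactness, the $k$-models converge along a further subsequence, and the limit has the required properties.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}
For (a), let $(R,\bR)$ be achievable and apply Theorem~\ref{th:conv}. The variable $W=(U,V)$ makes $X,Y_1,\ldots,Y_t$ conditionally independent. So \eqref{eq:c1} and \eqref{eq:c2} give
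\[
L\le R-\Rcr(R_{[h]}).
\]
Then \eqref{eq:c1} and \eqref{eq:c3} give
\begin{equation}\label{eq:key}
F(\bR)\le R+2^hk^{h-1}\big(R-\Rcr(R_{[h]})\big)+\frac{2hd}{k}.
\end{equation}
Both $F$ and $\Rcr$ are Lipschitz, so \eqref{eq:key} holds on all of $\mathcal R$, and in particular at $R=R^*(\bR)$. With $x=F(\bR)-\Rcr(R_{[h]})$, we have
\begin{equation}\label{eq:opt}
x\le\log d,\qquad x\le G+2^hk^{h-1}G+\frac{2hd}{k}\quad\text{for every }k\ge1.
\end{equation}
These inequalities imply $x\le\gamma G^{1/h}$. If $G=0$, let $k\to\infty$. If $0<G\le1$, take $k=\lceil G^{-1/h}\rceil\le2G^{-1/h}$. If $G>1$, use $x\le\log d\le\gamma$. The other inequality in (a) is $R^*\le F$, and the stated equivalence follows.

For (b), apply Lemma~\ref{lm:single} to a law in $\mathcal D$, with $n=1$, $M=U$ and $\Theta=V$, so that $\tau=0$.

For (c), achievability was noted at the end of the proof of Theorem~\ref{th:in}. The converse is Theorem~\ref{th:conv} with $L=0$ and $k\to\infty$.

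\subsection{Proof of Theorem~\ref{th:unl}}
Every law in $\mathcal D$ has $I(U,V;X)\ge I(X;Y)$. It also has $p_{Y|U=u}\in\mathcal L$ for all $u$, so $I(U;S)\ge\CE(Y)$. Thus $F(\bR)\ge I(X;Y)+\Delta$ for every $\bR$. Substitute this and $\Rcr\ge I(X;Y)$ in \eqref{eq:key}, and take the infimum of $R$ over $\mathcal R$. This gives \eqref{eq:opt} with $x=\Delta$ and $G=\Ropt-I(X;Y)$, which proves the lower bound.

For the upper bound, we first convert keys into common randomness, generalising the XOR construction in \cite{kps,mp}. Let $w$ be a rational optimiser in the definition of $\kappa$, and choose $N$ so that every $Nw_e$ is an integer. Take $Nw_e$ symbols from key $e$, over a field of order $2^b>N$. Each output terminal lacks at most $\kappa N$ of these $N$ symbols, and recovers them from $\kappa N$ Reed--Solomon parity checks sent by $P_0$. Repeating this creates an extra key $\Theta_0$ of rate $\Delta$, held by everyone, at communication rate $\kappa\Delta$.

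Let $V_0$ attain $\CE(Y)$. For each value $u$ of $V_0$, take independent variables $(V_{e,u})_{e\in[h]}$ that realise $p_{Y|V_0=u}\in\mathcal L$. Choose these independently for different $u$ and independently of $V_0$, and set $V_e=(V_{e,u})_u$. Every output terminal holds one of the original keys, so its private randomness can be absorbed into that $V_e$. Hence $Y$ is a function of $(V_0,\ldots,V_h)$. Draw $X$ from $q_{X|Y}$, which is allowed because $P_0$ holds every key.

Apply Theorem~\ref{th:in} with $U$ constant and the rates of the original keys large. The only nontrivial constraints are $R\ge I(X;Y)$ and $R+\Delta\ge\CE(Y)$, and $R=I(X;Y)$ satisfies both. The total communication rate is $I(X;Y)+\kappa\Delta$.

\appendix[Proof of Theorem~\ref{th:und}]
A matroid on $[g]$ is \emph{almost entropic} if its rank function $\rho$ lies in the closure of the set of entropy vectors $(H(Z_A))_{A\subseteq[g]}$. This closure is a convex cone. Yashfe \cite{yashfe} proved that no algorithm decides whether a given finite matroid is almost entropic. Our reduction uses side information in the manner of the reductions from matroids to index coding \cite{esg}; see \cite[Appendix A]{bag} for an undecidable threshold problem in zero-error index coding.

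Given a matroid of rank $r$, put $b=g-r$. There is no input, and $P_0$ holds keys $\Theta_0,\ldots,\Theta_g,\Theta',\Theta''$. The target consists of independent uniform variables $B_1,\ldots,B_g\in\{0,1\}$ and $K\in\{0,1\}^b$, assigned as follows.
\begin{itemize}
\item For each $e\in[g]$, one terminal holds $\Theta_e$ and outputs $B_e$.
\item For each circuit $C$ and each $e\in C$, one terminal holds $\Theta_0$ and $\Theta_{C\setminus e}$ and outputs $B_e$.
\item Two terminals, holding $\Theta'$ and $\Theta''$ respectively, both output $K$.
\end{itemize}
We show that $\Ropt\le b$ if and only if the matroid is almost entropic.

\emph{Only if.} Take codes achieving rate $R\le b+\epsilon$. Let $B_e^n$ be the outputs of the terminals of the first kind, and let $K^n$ be the output of the terminal holding $\Theta'$. By \eqref{eq:basic}, data processing and Fano's inequality,
\[
nR\ge I(\Theta';\Theta''|M)+\TC(\Theta_0,\ldots,\Theta_g|M)\ge H(K^n|M)+\TC(\Theta_0,\ldots,\Theta_g|M)-o(n).
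\]
By the functional representation lemma \cite[Appendix B]{ek}, there is $\Lambda_e$ independent of $(M,B_e^n)$ such that $\Theta_e$ is a function of $(M,B_e^n,\Lambda_e)$. Draw each $\Lambda_e$ separately from its conditional law given $(M,B_e^n,\Theta_e)$. Put $W=(M,\Theta_0,\Lambda_1,\ldots,\Lambda_g)$. Data processing gives
\begin{align*}
\TC(\Theta_0,\ldots,\Theta_g|M)&\ge\TC\big(\Theta_0,(B_1^n,\Lambda_1),\ldots,(B_g^n,\Lambda_g)\,\big|\,M\big)\\
&\ge H(B^n|M)-H(B^n|W).
\end{align*}
Since $H(K^n|M)+H(B^n|M)\ge n(b+g-R)-o(n)$, we obtain
\[
H(B^n|W)\ge n(r-2\epsilon)-o(n).
\]

Let $f(A)=H(B_A^n|W)/n$. This is a scaled average of entropy vectors, so it lies in the closed cone. The terminal for $(C,e)$ sees only functions of $(W,B^n_{C\setminus e})$, so Fano's inequality gives $f(C)\le f(C\setminus e)+o(1)$. Together with $f(\{e\})\le1$, this yields $f(A)\le\rho(A)+o(1)$, by choosing a basis of $A$. Extending that basis to a basis of the matroid yields
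\[
f(A)\ge f([g])-(r-\rho(A))-o(1)\ge\rho(A)-2\epsilon-o(1).
\]
Let $n\to\infty$ and then $\epsilon\to0$.

\emph{If.} Take $Z_1,\ldots,Z_g$ with $|H(Z_A)-\rho(A)|\le\epsilon$ for all $A$, and take $n$ independent copies. For large $n$, source coding gives functions $\hat B_e\in\{0,1\}^n$ of $Z_e^n$ with $H(Z_e^n|\hat B_e)\le2\epsilon n$. With implied constants depending only on the matroid,
\[
H(\hat B)\ge n(r-O(\epsilon)),\qquad H(\hat B_e|\hat B_{C\setminus e})=O(\epsilon n)\quad\text{for each circuit }C\ni e.
\]
Let $J_{C,e}$ be the position of $\hat B_e$ when $\{0,1\}^n$ is ordered by decreasing conditional probability given $\hat B_{C\setminus e}$. Then $J_{C,e}\le1/p(\hat B_e|\hat B_{C\setminus e})$. Gibbs' inequality with weights proportional to $1/j$ gives
\[
H(J_{C,e})\le H(\hat B_e|\hat B_{C\setminus e})+\log(n+1).
\]
So the list $J$ of all these positions has entropy $O(\epsilon n)$ for large $n$.

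Let $N$ be an independent uniform string of $gn$ bits, and set $B^n=\hat B\oplus N$ and $V_0=(N,J)$. Then $B^n$ is uniform, and $B_e^n$ is a function of $(V_0,B^n_{C\setminus e})$. Moreover,
\[
\TC(V_0,B_1^n,\ldots,B_g^n)=gn-H(\hat B|J)\le n(b+O(\epsilon)).
\]
Apply Theorem~\ref{th:in} to blocks of $n$ letters. Take $U=K^n$, independent of these variables, take $V_e=B_e^n$ for $e\in[g]$, and take constant auxiliaries for the last two keys. With large key rates, this gives $\Ropt\le b+O(\epsilon)$. Letting $\epsilon\to0$ completes the proof.

\end{document}
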